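\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eo}{\mathring{E}}
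\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ssup}[1]{\lceil #1\rceil}

\title[An elementary proof of the strict comparison principle]{An Elementary Proof of the Strict Comparison Principle for Hamilton--Jacobi--Bellman Equations on Domains with Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the strict comparison principle of Della Corte, Fuchs, Kraaij, and Nendel. It concerns integro-differential Bellman operators on cylindrical domains that have a linear part with a controlled coupling, a convex semi-monotone part, and Lyapunov functions dominating the solutions. We replace the theorems of Alexandrov and Jensen by one application of Hopf's barrier to a nearly extremal test function, so that only calculus and compactness are needed.

The original statement requires three corrections, each forced by a counterexample: a sign, the range of the parameters, and, for non-quadratic penalizations, the form of semi-monotonicity. We prove the corrected statement. Its explicit boundary estimate is proved for locally bounded solutions.
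\end{abstract}

\maketitle

\section{Introduction}

In this paper, we give an elementary proof of the strict comparison principle of \cite[Theorem 3.15]{DFKN25} for boundary value problems
\[
\begin{cases}
\bH f(x)=0, & x\in E,\\
\bG f(x)=0, & x\in\partial E.
\end{cases}
\]
The space $E$ is the product of a compact and a closed set, and
\begin{equation}\label{eq:H}
\bH f(x)=\sup_{\theta\in\Theta}\big\{\bA_\theta f(x)+\cB_\theta(x,\nabla f(x))-\cI(x,\theta)\big\}.
\end{equation}
The linear operators $\bA_\theta$ may contain diffusions and jumps, and they are known only through a coupling. The maps $\cB_\theta$ are convex and semi-monotone. Given Lyapunov functions that dominate a subsolution $u$ and a supersolution $v$, the principle bounds $u-v$ on a compact set by its values on a compact part of $\partial E$, up to a small error.

Comparison proofs by doubling of variables go back to \cite{CL83}. For second-order equations, they rest on the work \cite{Je88,JLS88} and on the Crandall--Ishii Lemma \cite{CI90,CIL92}; see \cite{DE95} for a related sum rule. Non-local versions are found in \cite{JK06,BI08}, and \cite{DI26} treats state-dependent jump measures. The standard proof of the lemma combines sup-convolution with two results from measure theory: Alexandrov's theorem on second derivatives of convex functions, and Jensen's lemma on contact sets, cf.\ \cite[Appendix]{CIL92}.

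The works closest to ours are \cite{DFKN24,DFKN25}, from which we take the framework and the use of couplings. There, the two results just named produce optimizers at which the convolutions are twice differentiable, and Whitney's extension theorem then yields test functions. Two families of point penalizations and the Lyapunov function are carried through the construction, and the operators must be compatible with their translates.

Our proof is simpler in two respects. First, it does not look for points of twice differentiability. Suppose that a smooth function $\psi$ touches a sum $w_1(x_1)+w_2(x_2)$ from above. If the mixed second derivatives of $\psi$ do not vanish at the contact point, then $\psi$ exceeds the sum by a quadratic amount on an open cone. A Hopf barrier placed in this cone gives a new touching function with a smaller Laplacian. Hence a touching function that nearly minimizes a suitably penalized Laplacian has nearly no mixed derivatives. This is Lemma \ref{lem:hopf}, and it replaces both results from measure theory.

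Second, the construction of test functions, Proposition \ref{prop:test}, involves neither the operator nor the Lyapunov function. Its errors lie in a fixed finite-dimensional space, and the convexity of $\bH$ absorbs them. Point penalizations and translates of the Lyapunov function are not needed. The complete proof is in Sections \ref{sec:construction} and \ref{sec:proof}, and it imports no result from the papers cited above.

The barrier is that of Hopf \cite{Ho27}. The principle that a nearly extremal derivative forces near differentiability is known in first order from Preiss \cite{Pr90}. We are not aware of an earlier use of the two in place of Jensen's lemma. Producing strict inequalities by convex combination is classical, cf.\ \cite{Is87}, and we use the weights of \cite{DFKN24,DFKN25}.

As printed, \cite[Theorem 3.15]{DFKN25} is false, and we prove it with three corrections. One sign in the explicit boundary set is changed. If the second factor of $E$ has no boundary, the two small parameters in the explicit estimate are subject to an inequality. Finally, semi-monotonicity is taken along the gradient of the doubling penalization, which changes nothing for the quadratic penalization used in the applications of \cite{DFKN25}. As is implicit there, the explicit estimate is for locally bounded solutions. The strict comparison principle itself needs neither local boundedness nor the inequality between the parameters.

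Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:main} states the theorem and compares it with the original. Section \ref{sec:examples} gives the counterexamples. We construct optimizers and test functions in Section \ref{sec:construction} and prove the theorem in Section \ref{sec:proof}.

\section{Preliminaries and general setting}\label{sec:prelim}

\subsection{Notation}
Let $E_1\subseteq\bR^{q_1}$ be compact and $E_2\subseteq\bR^{q_2}$ closed, both with non-empty interior. Put $E=E_1\times E_2\subseteq\bR^q$, with interior $\Eo$. No regularity of $\partial E$ is assumed.

We write $C_c^\infty$ for the smooth functions on $\bR^q$ that are constant outside a compact set, and $\|f\|$ for the supremum norm. Further, $\ssup{f}_K=\sup_Kf$, $\ssup{f}=\sup_Ef$, and $(f_1\oplus f_2)(x_1,x_2)=f_1(x_1)+f_2(x_2)$. The notation $f\in o(g)$ refers to $|x|\to\infty$ in $E$. A \emph{modulus} is a function $\omega\colon[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\omega(t)=\omega(0)=0$.

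A function $w$ is \emph{semi-convex} if $w+\lambda|\cdot|^2$ is convex for some $\lambda\geq0$, and \emph{semi-concave} if $-w$ is semi-convex. On an open set, a locally semi-concave function is locally Lipschitz, and it is differentiable wherever a smooth function touches it from below.

\subsection{Operators}
A \emph{containment function} is a pair $\bfV=(V_1,V_2)$ of differentiable functions $V_i\colon E_i\to\bR$ with compact sublevel sets. We regard both as functions on $E$ and write $a\bfV=a_1V_1+a_2V_2$ for $a\in\bR^2$. Set
\[
\cD=\{f+a\bfV\mid f\in C_c^\infty,\ a\in\bR^2\},\qquad
\cD_\pm=\{f\pm a\bfV\mid f\in C_c^\infty,\ a_1,a_2>0\}.
\]
Let $\Theta$ be a set. For $\theta\in\Theta$, let $\bA_\theta\colon\cD\to C(E)$ be linear, and let $\cB_\theta\colon E\times\bR^q\to\bR$ and $\cI(\cdot,\theta)\colon E\to(-\infty,\infty]$ be given. Define $\bH$ on $\cD$ by \eqref{eq:H}. Given boundary operators $\bG_1$ on $\cD_+$ and $\bG_2$ on $\cD_-$, put $\bH_1f=\bH_2f=\bH f$ on $\Eo$ and
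\[
\bH_1f=\max\{\bG_1f,\bH f\},\qquad \bH_2f=\min\{\bG_2f,\bH f\}\qquad\text{on }\partial E.
\]

\subsection{Viscosity solutions}

\begin{definition}[Sub- and supersolutions]\label{def:visc}
An upper semi-continuous $u\colon E\to\bR$ is a \emph{subsolution} to $-\bH_1f\leq0$ if every $f\in\cD_+$ admits a maximizing sequence $(x_n)$ for $u-f$ with $\liminf_n\bH_1f(x_n)\geq0$.

A lower semi-continuous $v\colon E\to\bR$ is a \emph{supersolution} to $-\bH_2f\geq0$ if every $f\in\cD_-$ admits a minimizing sequence $(x_n)$ for $v-f$ with $\limsup_n\bH_2f(x_n)\leq0$.
\end{definition}

Following \cite[Definition 2.4]{DFKN25}, the \emph{strict comparison principle} holds for $u$ and $v$ if there is a constant $C$ with the following property. For every compact $K\subseteq E$ and all $\eps_1,\eps_2>0$, some compact $\widetilde K\subseteq\partial E$ satisfies
\[
\ssup{u-v}_K\leq(\eps_1+\eps_2)C+\ssup{u-v}_{\widetilde K}.
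\]

\section{Setup and main results}\label{sec:main}

\subsection{Concepts of the framework}
In the following definitions, $x=(x_1,x_2)$ and $y=(y_1,y_2)$ denote pairs of points of $\bR^q$.

\begin{definition}[Doubling penalization]
A \emph{doubling penalization} is a lower semi-continuous function $\Phi\colon\bR^{2q}\to\bR$ that is bounded from below and locally semi-concave on $\Eo^2$. On $E^2$, it vanishes on the diagonal and is positive elsewhere.
\end{definition}

\begin{definition}[Controlled growth couplings]\label{def:coupling}
The family $(\bA_\theta)$ has \emph{$\Phi$-controlled growth couplings} if there are operators $\widehat\bA_\theta$, acting on functions on $E^2$, with the following properties.
\begin{enumerate}[(a)]
\item $\widehat\bA_\theta(f_1\oplus f_2)=\bA_\theta f_1\oplus\bA_\theta f_2$ for $f_1,f_2\in C_c^\infty$.
\item If $F,G$ are in the domain of $\widehat\bA_\theta$ and $F-G$ attains its maximum over $E^2$ at $x\in\Eo^2$, then $\widehat\bA_\theta F(x)\leq\widehat\bA_\theta G(x)$.
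\item For each compact $Z\subseteq\Eo$, there is a modulus $\omega$ such that, for all $\theta$, $\alpha>1$, and $x,y\in Z^2$, the function $\alpha\Phi(\cdot-x+y)$ is in the domain of $\widehat\bA_\theta$ and
\[
\widehat\bA_\theta\big(\alpha\Phi(\cdot-x+y)\big)(x)\leq\omega\big(\alpha(d^2+\Phi(y))+d+\Phi(y)\big),
\]
where $d=|x_1-y_1|+|x_2-y_2|$.
\end{enumerate}
\end{definition}

\begin{definition}[Convex semi-monotonicity]\label{def:monotone}
The family $(\cB_\theta)$ is \emph{convex semi-monotone with respect to $\Phi$} if each $\cB_\theta$ is convex in its second argument and each compact $Z\subseteq\Eo$ admits a modulus $\omega$ with
\begin{equation}\label{eq:monotone}
\cB_\theta\big(y_1,\alpha\nabla_1\Phi(y)\big)-\cB_\theta\big(y_2,-\alpha\nabla_2\Phi(y)\big)\leq\omega\big(\alpha\Phi(y)+|y_1-y_2|+\Phi(y)\big)
\end{equation}
for all $\theta$, all $\alpha>1$, and all $y\in Z^2$ at which $\Phi$ is differentiable.
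\end{definition}

\subsection{Comparison principle}

\begin{theorem}[Strict comparison principle]\label{th:main}
Let $\Phi$ be a doubling penalization and $\bfV$ a containment function. Let $\bH$ satisfy Assumption \ref{ass:reg} below, and suppose that
\begin{enumerate}[(a)]
\item $(\bA_\theta)$ has $\Phi$-controlled growth couplings,
\item $(\cB_\theta)$ is convex semi-monotone with respect to $\Phi$,
\item for each compact $Z\subseteq\Eo$, there is a modulus $\omega$ with $\cI(x_2,\theta)\leq\cI(x_1,\theta)+\omega(|x_1-x_2|)$ for all $x_1,x_2\in Z$ and all $\theta$,
\item $c_i:=\ssup{\bH V_i}$ satisfies $c_1<0$ and $c_2<\infty$.
\end{enumerate}
Let $u$ be a subsolution to $-\bH_1f\leq0$ and $v$ a supersolution to $-\bH_2f\geq0$, with $u,v\in o(V_2)$ if $E_2$ is unbounded. Then the following statements hold.
\begin{enumerate}[(i)]
\item The strict comparison principle holds for $u$ and $v$. In particular, $\ssup{u-v}\leq\ssup{u-v}_{\partial E}$.
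\item Let $u$ and $v$ be locally bounded, and let $K\subseteq E$ be compact and non-empty. There is a constant $C^K\geq0$, independent of $\eps$, such that, for all $\eps_1,\eps_2>0$ with $e:=\eps_1+\eps_2<1$ and
\begin{equation}\label{eq:range}
\eps_1c_1+\eps_2c_2<0,
\end{equation}
we have
\begin{equation}\label{eq:final}
\ssup{u-v}_K\leq eC^K+\ssup{u-v}_{\widetilde K},
\end{equation}
where $\widetilde K$ is the compact set
\begin{multline}\label{eq:Ktilde}
\widetilde K=\Big\{z\in\partial E\ \Big|\ \frac{(\eps\bfV-u)(z)}{1-e}+\frac{(\eps\bfV+v)(z)}{1+e}\\
\leq\frac{\ssup{\eps\bfV-eu}_K}{1-e}+\frac{\ssup{\eps\bfV-ev}_K}{1+e}-\ssup{u-v}_K\Big\}.
\end{multline}
\end{enumerate}
\end{theorem}

\begin{remark}[Corrections]\label{rem:corrections}
The three corrections to \cite[Theorem 3.15]{DFKN25} are as follows. Each matches what the proof there uses, and Section \ref{sec:examples} shows that none can be omitted.
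\begin{enumerate}[(1)]
\item The first line of \eqref{eq:Ktilde} is printed there with $\eps\bfV-v$. The estimate \cite[Proposition 5.2(i)]{DFKN25}, from which the set is derived, gives $\eps\bfV+v$.
\item Condition \eqref{eq:range} is not in the original statement, although the proof of \cite[Proposition 6.3]{DFKN25} takes $\eps_2$ small. It is automatic if $\partial E_2\neq\emptyset$, since $c_2<0$ is then assumed there. If it fails, \eqref{eq:final} still holds with $\widetilde K$ computed for a sufficiently small $\eps_2'<\eps_2$, because $C^K\geq0$.
\item In \cite[Definition 3.5]{DFKN25}, both momenta in \eqref{eq:monotone} are $\alpha(y_1-y_2)$, whereas the test functions there produce the gradients of $\alpha\Phi$. For $\Phi(y)=\frac12|y_1-y_2|^2$, the printed condition implies \eqref{eq:monotone}.
\end{enumerate}
\end{remark}

\subsection{Regularity and compatibility assumptions}

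\begin{assumption}\label{ass:reg}
We have $\bH f\in C(E)$ for $f\in\cD_+\cup\cD_-$, and the family $(\cB_\theta)$ is uniformly equicontinuous on compact subsets of $\Eo\times\bR^q$.
\end{assumption}

\begin{remark}\label{rem:assumptions}
Apart from Remark \ref{rem:corrections}, our hypotheses follow from those of \cite{DFKN25}, with the conventions that its proof uses.

The sets $\cD_\pm$ consist of test functions by \cite[Assumption 3.16]{DFKN25}, where the $V_i$ may be combined with positive weights, as in \cite[Lemmas 6.2 and 6.5]{DFKN25}. The perturbation $\Xi_{x,p,x}$ of \cite[Definition 3.12]{DFKN25} has gradient $p$ at $x\in\Eo$. Hence \cite[Assumption 3.17(b)]{DFKN25} makes $\cB_\theta(x,p)$ jointly continuous on $\Theta\times\Eo\times\bR^q$. As $\Theta$ is compact there, equicontinuity follows.

The translates of $\Phi$ in \cite[Definition 3.2]{DFKN25} require values outside $E^2$, and \cite[Proposition 5.6(a)]{DFKN25} requires these to be bounded from below. This is why we define $\Phi$ on $\bR^{2q}$. Local boundedness of $u$ and $v$ is used there for the finiteness of the suprema in $\widetilde K$ and in the constants. Finally, \eqref{eq:Ktilde} takes the supremum of $\eps\bfV-eu$ at once. Taking it separately for each $V_i-u$, and likewise for $v$, only enlarges $\widetilde K$.
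\end{remark}

\section{Examples}\label{sec:examples}

The examples in this section justify Remark \ref{rem:corrections} and are not used later. In both, $E=[0,2]\times\bR^{q_2}$ has points $(t,x)$, the set $\Theta$ is a singleton, and
\[
\bH f=-2\sqrt t\,\partial_tf+\ip{\beta(x)}{\nabla_xf}-1,\qquad V_1=0,\qquad V_2=\log(1+|x|^2).
\]
Thus $c_1=-1$. We take $\bG_1=\bG_2=0$, so that the viscosity inequalities are automatic on $\partial E$.

The operators act on $C^1$ functions, bounded from below for $\bH_1$ and from above for $\bH_2$. The drift does not point outward at $\partial E$, so the maximum principle holds on all of $E$. The technical assumptions of \cite{DFKN25} then hold with linear and quadratic point penalizations. (The semi-continuity asked there of $\bH_j$ is understood for $-\bH_j$, as the definition of $\bH_j$ requires.)

The function $T(t)=1-\sqrt t$ increases at unit speed along the trajectories of the drift $(-2\sqrt t,\beta)$ in $\Eo$.

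\begin{example}[The sign and the range of $\eps$]
Let $q_2=1$, $\beta=4$, $\bA=0$, and let $\Phi$ be half the squared distance. Then $c_2=3$, and
\[
u=v=T+\frac{2}{1+(x-4T)^2}
\]
solves $\bH u=0$ classically in $\Eo$. Let $K=\{(1,0)\}$, where $u=2$ and $V_2=0$.

Subtract a constant $N$ from $u$ and $v$. With the printed sign, the left-hand side in \eqref{eq:Ktilde} is at least $2(N-3)/(1-e^2)$, and the right-hand side equals $2e(N-2)/(1-e^2)$. So, for every $\eps$, the printed set is empty when $N$ is large, and \eqref{eq:final} fails.

With the corrected sign, $N=0$, and $\eps_1=\eps_2$, we have $\widetilde K=\{z\in\partial E\mid(u-V_2/2)(z)\geq2\}$. A boundary point with $u\geq2$ has $t=0$ and $|x-4|\leq1$. There $u\leq3$ and $V_2\geq\log10>2$. Hence $\widetilde K$ is empty again, and \eqref{eq:range} cannot be dropped.
\end{example}

\begin{example}[Semi-monotonicity]
Let $q_2=2$, $s(r)=\operatorname{sgn}(r)\sqrt{|r|}$, and $\beta=a+b$ with
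\[
a(x)=s(x_1-4x_2)\,(3,1),\qquad b(x)=-s(x_1+x_2)\,(1,1).
\]
Then $c_2<\infty$. Put $\bA=\ip{a}{\nabla_x}$, and let $\cB$ be the rest of the drift. Since $s$ and the square root are increasing, the left-hand side in \cite[Definition 3.5]{DFKN25} is non-positive. Set
\[
Q(h)=(h_1-4h_2)^2+(h_1-3h_2)^2,\qquad\pi=\frac{Q^2}{1+Q},\qquad\Phi=\tfrac12(t-t')^2+\pi(x-x').
\]
The second derivatives of $\Phi$ are bounded, so $\Phi$ is semi-concave.

Couple $\bA$ by $\widehat\bA=\ip{a(x)}{\nabla_x}+\ip{a(x')}{\nabla_{x'}}$. From $\ip{\nabla Q(h)}{(3,1)}=-2(h_1-4h_2)$, we obtain $\ip{\nabla\pi(x-x')}{a(x)-a(x')}\leq0$. On bounded sets, $|D^2\pi(h)|\leq C|h|^2$ and $|h|^4\leq C\pi(h)$. With $d=|x-y|+|x'-y'|$, it follows there that
\[
\ip{\nabla\pi(y-y')}{a(x)-a(x')}\leq C'd\,(|y-y'|+d)^2\leq C''\big(d^2+\pi(y-y')\big).
\]
So the coupling has $\Phi$-controlled growth, and the printed hypotheses hold.

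However, $\beta(r,0)=(2s(r),0)$. Therefore both closed curves $\Gamma_\pm=\{(t,\pm T(t)^2,0)\mid0\leq t\leq1\}$ are trajectories issuing from $(1,0,0)$. Put
\[
u=T+\mathbf 1_{\Gamma_+},\qquad v=T-\mathbf 1_{\Gamma_-}.
\]
From each interior point, some trajectory starts along which $u$ initially increases at unit speed, and the same holds for $v$. Differentiating test functions along these trajectories shows that $u$ is a subsolution and $v$ a supersolution. Yet $u-v=2$ at $(1,0,0)$, while $u-v\leq1$ on $\partial E$. Even the ordinary comparison principle fails.
\end{example}

\section{Construction of optimizers}\label{sec:construction}

No operator appears in this section. The first lemma finds an approximate optimizer at which a semi-convex sum can be tested one summand at a time.

\begin{lemma}[Separation of variables]\label{lem:hopf}
Let $w=w_1\oplus\dots\oplus w_m$ be semi-convex on $\bR^n=\bR^{n_1}\times\dots\times\bR^{n_m}$, and let $\phi$ be a quadratic polynomial such that $w-\phi$ attains its maximum. For every $\delta>0$, there are $z,p\in\bR^n$ with $|p|\leq3\delta$ and smooth functions $g_j\geq w_j$ with $g_j(z_j)=w_j(z_j)$ such that
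\begin{enumerate}[(a)]
\item $(w-\phi)(z)\geq\max(w-\phi)-2\delta$,
\item $(w-\phi)(z+h)\leq(w-\phi)(z)+\ip ph+2\delta|h|^2$ for all $h\in\bR^n$,
\item for small $h$, (b) also holds with $g=g_1\oplus\dots\oplus g_m$ in place of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: An extremal problem.} Let $\rho$ be smooth and bounded, with bounded derivatives. Define
\[
\kappa(\rho,z)=\sup_{h\neq0}\frac{\rho(z+h)-\rho(z)-\ip{\nabla\rho(z)}{h}}{|h|^2}.
\]
This is subadditive in $\rho$, and it is non-negative, as one sees by letting $|h|\to\infty$. By Taylor's formula with integral remainder, the quotients are Lipschitz in $z$ uniformly in $h$. So $\kappa$ is continuous in $z$.

Call $(\rho,z)$ \emph{admissible} if $\|\rho\|<\delta$ and $z$ maximizes $w-\phi-\rho$. For such a pair, $\phi+\rho$ touches $w$ from above at $z$, up to a constant. Semi-convexity then gives $\Delta\rho(z)\geq-C$, where $C\geq0$ depends only on $w$ and $\phi$. Put
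\[
N=\frac{C+1}{\delta},\qquad J(\rho,z)=N\kappa(\rho,z)+\Delta\rho(z),
\]
and let $\mu$ be the infimum of $J$ over admissible pairs. There is an admissible pair with $\rho=0$, so $-C\leq\mu\leq0$.

\textbf{Step 2: Freezing variables.} Fix an admissible pair. Let $\psi$ be $\phi+\rho$ plus the constant for which $\psi(z)=w(z)$, so that $w\leq\psi$. The smooth functions
\[
g_j(\xi_j)=\psi(z_1,\dots,z_{j-1},\xi_j,z_{j+1},\dots,z_m)-\sum_{i\neq j}w_i(z_i)
\]
satisfy $g_j\geq w_j$, with equality at $z_j$. Their direct sum $g$ has the same value, gradient, and diagonal Hessian blocks as $\psi$ at $z$. Hence $S=D^2(\psi-g)(z)$ has trace zero, and
\begin{equation}\label{eq:freeze}
w(z+h)\leq g(z+h)=\psi(z+h)-\tfrac12\ip{Sh}{h}+o(|h|^2).
\end{equation}
If $\sigma$ is the largest eigenvalue of $S$, then $\sigma\geq0$ and $S\geq-n\sigma I$.

\textbf{Step 3: The barrier.} We claim that, for some $c=c(n,N)>0$,
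\begin{equation}\label{eq:gain}
J(\rho,z)\geq\mu+c\sigma.
\end{equation}
We may assume $\sigma>0$. Let $a$ be a unit eigenvector for $\sigma$, and let $\ell=1/(8n)$. For $|\xi-a|\leq\ell$, we have $\ip{S\xi}{\xi}\geq\sigma(1-2\ell-n\ell^2)\geq\sigma/2$. Consider
\[
b(\xi)=\frac\sigma8\exp\big(-k|\xi-a|^2\big),\qquad k=\frac{N+2n+1}{4\ell^2}.
\]
Convexity of the exponential gives $b(\xi+h)\geq b(\xi)+\ip{\nabla b(\xi)}{h}-kb(\xi)|h|^2$, that is, $\kappa(-b,\xi)\leq kb(\xi)$. Moreover, $\Delta b=(4k^2|\xi-a|^2-2kn)b$. With $c=k\exp(-k)/8$, we obtain
\begin{equation}\label{eq:barrier}
J(-b,\xi)\leq kb(\xi)\big(N+2n-4k|\xi-a|^2\big)\leq-c\sigma\qquad\text{if }\ell\leq|\xi-a|\leq1.
\end{equation}

For small $r>0$, the function $\rho_r=\rho-r^2b((\cdot-z)/r)$ still has $\|\rho_r\|<\delta$. The point $z+r\xi$ maximizes $w-\phi-\rho_r$ exactly when $\xi$ maximizes the continuous function
\[
\xi\mapsto r^{-2}(w-\psi)(z+r\xi)+b(\xi).
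\]
At $\xi=0$, this function equals $b(0)>0$. For $|\xi-a|>1$, it is at most $b(\xi)<b(0)$. For $|\xi-a|\leq\ell$, it is at most $-\sigma/4+o(1)+\sigma/8$ by \eqref{eq:freeze}, which is negative for small $r$. So it has a global maximizer $\xi_r$ with $\ell\leq|\xi_r-a|\leq1$, and $(\rho_r,z+r\xi_r)$ is admissible.

The functional $J$ is subadditive in its first argument and is unchanged by the rescaling of $b$. By \eqref{eq:barrier},
\[
\mu\leq J(\rho,z+r\xi_r)+J(-b,\xi_r)\leq J(\rho,z+r\xi_r)-c\sigma.
\]
Letting $r\downarrow0$ proves \eqref{eq:gain}.

\textbf{Step 4: Conclusion.} Choose an admissible pair with $J(\rho,z)\leq\mu+\min\{1,c\delta/n\}$. Then $N\kappa(\rho,z)\leq1+C$, so $\kappa(\rho,z)\leq\delta$. By \eqref{eq:gain}, also $S\geq-\delta I$. With $p=\nabla\rho(z)$, we have
\[
\rho(z+h)\leq\rho(z)+\ip ph+\delta|h|^2\qquad\text{for all }h.
\]
A unit vector $h$ opposite to $p$ gives $|p|\leq3\delta$. Statement (a) follows from $\|\rho\|<\delta$, and (b) from the last display and $w\leq\psi$. Finally, \eqref{eq:freeze} gives $g(z+h)\leq\psi(z+h)+\delta|h|^2$ for small $h$, which yields (c).
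\end{proof}

\subsection{Test function construction}

Non-local operators require global test functions. We obtain them from the lemma by treating the penalization as a third summand.

\begin{proposition}[Test functions]\label{prop:test}
Let $w_1,w_2\colon\bR^q\to[-\infty,\infty)$ have compact superlevel sets, with neither identically $-\infty$. Let $\Psi\colon\bR^{2q}\to\bR$ be lower semi-continuous and bounded from below. Then there are a maximizer $\bar x$ of $w_1\oplus w_2-\Psi$, a finite-dimensional space $\cR\subseteq C_c^\infty$, and sequences
\[
x^k\to\bar x,\qquad y^k\to\bar x,\qquad f_j^k\in C_c^\infty,\qquad r_j^k\to0\text{ in }\cR\qquad(j=1,2)
\]
such that, for every $k$,
\begin{enumerate}[(a)]
\item $x_j^k$ is the unique maximizer of $w_j-f_j^k-r_j^k$ for $j=1,2$,
\item $x^k=(x_1^k,x_2^k)$ maximizes $f_1^k\oplus f_2^k-\Psi(\cdot-x^k+y^k)$.
\end{enumerate}
\end{proposition}

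\begin{proof}
After subtracting constants, $w_1$, $w_2$, and $w_3:=-\Psi$ are non-positive. Let $M\leq0$ be the maximum of $w_1\oplus w_2-\Psi$, and let $W=\{\max\{w_1,w_2\}\geq M-4\}$. Fix a smooth, compactly supported $\chi$ that equals $1$ within distance $1$ of the compact set $W$. Let $\cR$ consist of the products of $\chi$ with polynomials of degree at most two. We construct the required objects for each small $\delta\in(0,\frac12)$.

\textbf{Step 1: Optimizers.} With $\lambda=(4-M)/\delta^2$, define the sup-convolutions
\[
\hat w_j(\xi)=\max_\zeta\big\{w_j(\zeta)-\lambda|\zeta-\xi|^2\big\},\qquad j=1,2,3.
\]
They are finite and semi-convex, and $w_j\leq\hat w_j\leq0$. The functions $\hat w_1$ and $\hat w_2$ tend to $-\infty$ at infinity. On $\bR^q\times\bR^q\times\bR^{2q}$, put
\[
\hat w=\hat w_1\oplus\hat w_2\oplus\hat w_3,\qquad\phi(z)=\lambda|(z_1,z_2)-z_3|^2.
\]
Then $\hat w-\phi$ tends to $-\infty$ at infinity, and its maximum is at least $M$. Lemma \ref{lem:hopf} provides $z$, $p$, and $g_1,g_2,g_3$.

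Let $x_j$ attain the maximum defining $\hat w_j(z_j)$, and write $x=(x_1,x_2)$ and $y=x_3$. By Lemma \ref{lem:hopf}(a),
\[
M-2\delta\leq w_1(x_1)+w_2(x_2)-\Psi(y)-\lambda\sum_{j=1}^3|x_j-z_j|^2-\phi(z).
\]
Every term on the right is non-positive. Hence $x_1,x_2\in W$, $|x_j-z_j|\leq\delta$, and $|x-y|\leq4\delta$. Along some sequence $\delta\downarrow0$, the points $x$ and $y$ have a common limit $\bar x$, which is a maximizer by semi-continuity.

The definition of $\hat w_j$ also gives, for all $h$,
\begin{equation}\label{eq:shift}
w_j(x_j+h)-w_j(x_j)\leq\hat w_j(z_j+h)-\hat w_j(z_j).
\end{equation}
For $h=(h_1,h_2)\in\bR^{2q}$, apply Lemma \ref{lem:hopf}(b) to the increment $(h_1,h_2,h)$, which leaves $\phi$ unchanged. Together with \eqref{eq:shift} for $j=3$, this yields
\begin{equation}\label{eq:restricted}
\hat w_1(z_1+h_1)+\hat w_2(z_2+h_2)-\Psi(y+h)\leq m+\ip{p'}{h}+4\delta|h|^2.
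\end{equation}
Here $|p'|\leq6\delta$ and $m=\hat w_1(z_1)+\hat w_2(z_2)-\Psi(y)\geq M-1$. By Lemma \ref{lem:hopf}(c) and $\hat w_3\leq g_3$, there is $s\in(0,1)$ such that, for $|h|\leq s$, \eqref{eq:restricted} also holds with $g_1,g_2$ in place of $\hat w_1,\hat w_2$.

\textbf{Step 2: Gluing.} Let $\eta=\delta s^2/2$. For $j=1,2$, there is $\hat f_j\in C_c^\infty$ with
\begin{equation}\label{eq:glue}
\begin{aligned}
\hat w_j<\hat f_j&\leq\max\{\hat w_j+\eta,\,M-3\}&&\text{on }\bR^q\setminus\{z_j\},\\
\hat f_j&\leq g_j+\delta|\cdot-z_j|^2&&\text{on }\{|\cdot-z_j|\leq1\}.
\end{aligned}
\end{equation}
Indeed, near $z_j$, the function $g_j+\delta|\cdot-z_j|^2$ meets these conditions. Near any other point $\xi$, a constant slightly larger than $\hat w_j(\xi)$ meets them. Outside a large ball, the constant $M-3$ does. The conditions are preserved by pointwise convex combinations, so a finite smooth partition of unity produces $\hat f_j$. By continuity, $\hat f_j(z_j)=\hat w_j(z_j)$.

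Writing $p'=(p_1',p_2')$, define
\[
r_j=\chi\cdot\big(\ip{p_j'}{\cdot-x_j}+5\delta|\cdot-x_j|^2\big),\qquad f_j=\hat f_j(\cdot-x_j+z_j)-r_j.
\]
Since $x_j\in W$, we have $r_j\to0$ in $\cR$ as $\delta\downarrow0$, and we may assume $\|r_j\|\leq\frac12$. Statement (a) follows from \eqref{eq:shift} and the strict inequality in \eqref{eq:glue}.

\textbf{Step 3: Proof of (b).} Put $G(h)=\hat f_1(z_1+h_1)+\hat f_2(z_2+h_2)-\Psi(y+h)$. As $G(0)=m$ and $r_j(x_j)=0$, we have to show that
\begin{equation}\label{eq:goal}
G(h)\leq m+r_1(x_1+h_1)+r_2(x_2+h_2).
\end{equation}
Suppose first that $\hat f_j(z_j+h_j)\leq M-3$ for some $j$. Since $\hat f_1,\hat f_2\leq1$, we get $G(h)\leq M-2\leq m-1$, and \eqref{eq:goal} holds.

Otherwise, $M-3<\hat f_j\leq\hat w_j+\eta$ at $z_j+h_j$ for both $j$. Then $\hat w_j(z_j+h_j)>M-4$, so $z_j+h_j$ is within $\delta$ of $W$ by the choice of $\lambda$. Hence $\chi(x_j+h_j)=1$, and \eqref{eq:goal} reads
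\[
G(h)\leq m+\ip{p'}{h}+5\delta|h|^2.
\]
For $|h|>s$, this follows from \eqref{eq:restricted}, because $2\eta\leq\delta|h|^2$. For $|h|\leq s$, it follows from the second line of \eqref{eq:glue} and the version of \eqref{eq:restricted} with $g_1,g_2$.
\end{proof}

\section{Proof of the strict comparison principle}\label{sec:proof}

Throughout this section, the hypotheses of Theorem \ref{th:main} are in force. For each $x$, the map $f\mapsto\bH f(x)$ is convex on $\cD$, being a supremum of convex maps.

\subsection{Reduction to the boundary}

\begin{lemma}\label{lem:open}
Let $L\in\cD$, let $Z\subseteq E$ be compact, and let $\cR\subseteq C_c^\infty$ be a finite-dimensional space. Then $\limsup_{r\to0}\ssup{\bH(L+r)}_Z\leq\ssup{\bH L}_Z$, where $r$ ranges over $\cR$.
\end{lemma}

\begin{proof}
Each $f\in\cD$ is the midpoint of the functions $f\pm t(V_1+V_2)$, which lie in $\cD_\pm$ for large $t$. So $\bH f$ is bounded from above on $Z$, by convexity and Assumption \ref{ass:reg}. The unit ball of $\cR$ lies in the convex hull of finitely many $r^i\in\cR$. For $\|r\|\leq1$, convexity gives
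\[
\bH(L+r)\leq(1-\|r\|)\,\bH L+\|r\|\max_i\bH(L+r^i),
\]
and the claim follows.
\end{proof}

\begin{proposition}\label{prop:boundary}
Let $e\in(0,1)$, and let $L\in\cD_+$ satisfy $\ssup{\bH L}_{\Eo}<0$. Then
\[
F=(1+e)u-(1-e)v-2eL
\]
has compact superlevel sets and attains its maximum over $E$ at a point of $\partial E$.
\end{proposition}

\begin{proof}
Define
\[
w_1=\frac{u-eL}{1-e},\qquad w_2=-\frac{v+eL}{1+e}\qquad\text{on }E,
\]
and $w_1=w_2=-\infty$ outside $E$. By semi-continuity and the growth assumption, both functions have compact superlevel sets. So does $F=(1-e^2)(w_1+w_2)$.

Suppose that all maximizers of $F$ lie in $\Eo$, and let $Z\subseteq\Eo$ be a compact neighborhood of the set of maximizers. Choose $\gamma>0$ with $\bH L\leq-2\gamma$ on $\Eo$. Let $\omega$ be a common modulus on $Z$ for hypotheses (a)--(c) of the theorem, and choose $t_0>0$ with $\omega\leq e\gamma/4$ on $[0,t_0]$.

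\textbf{Step 1: Doubling.} The numbers $M_\alpha=\max(w_1\oplus w_2-\alpha\Phi)$ decrease in $\alpha$ and are at least $\max(w_1+w_2)$. Hence any maximizer $\bar x=(\bar x_1,\bar x_2)$ satisfies
\[
\alpha\Phi(\bar x)\leq2(M_{\alpha/2}-M_\alpha)\xrightarrow{\alpha\to\infty}0,\qquad(w_1\oplus w_2)(\bar x)\geq\max(w_1+w_2).
\]
The maximizers thus stay in a compact set. By semi-continuity, their limit points as $\alpha\to\infty$ have the form $(z,z)$, where $z$ maximizes $F$. Fix $\alpha>1$ so large that every maximizer $\bar x$ lies in the interior of $Z^2$ and satisfies
\begin{equation}\label{eq:small}
(\alpha+1)\Phi(\bar x)+|\bar x_1-\bar x_2|<t_0.
\end{equation}
Apply Proposition \ref{prop:test} with $\Psi=\alpha\Phi$. We take $k$ large, so that $x^k,y^k\in Z^2$, and drop it from the notation.

\textbf{Step 2: The viscosity inequalities.} Put $L_1=L+\frac{1-e}{e}r_1$ and $L_2=L+\frac{1+e}{e}r_2$. By Lemma \ref{lem:open}, $\bH L_j\leq-\gamma$ on $Z$ for large $k$. The test functions
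\[
\psi_1=(1-e)f_1+eL_1\in\cD_+,\qquad\psi_2=-(1+e)f_2-eL_2\in\cD_-
\]
satisfy
\[
u-\psi_1=(1-e)(w_1-f_1-r_1),\qquad\psi_2-v=(1+e)(w_2-f_2-r_2).
\]
These two functions have compact superlevel sets and unique maximizers $x_1,x_2\in\Eo$. Every maximizing sequence therefore converges to $x_1$ or $x_2$, respectively. By Definition \ref{def:visc} and the continuity of $\bH\psi_j$, we get $\bH\psi_1(x_1)\geq0\geq\bH\psi_2(x_2)$. Convexity now gives
\[
0\leq(1-e)\,\bH f_1(x_1)-e\gamma,\qquad(1+e)\,\bH(-f_2)(x_2)\leq\bH\psi_2(x_2)+e\,\bH L_2(x_2)\leq0.
\]
Consequently,
\begin{equation}\label{eq:gap}
\bH f_1(x_1)-\bH(-f_2)(x_2)\geq e\gamma.
\end{equation}

\textbf{Step 3: The difference of Hamiltonians.} We estimate the three parts of $\bH$ uniformly in $\theta$. The function $\Phi$ is continuous near $\bar x$, and $x,y\to\bar x$. So, by \eqref{eq:small}, the argument of $\omega$ in each of the hypotheses (a)--(c) is below $t_0$ for large $k$.

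By Definition \ref{def:coupling} and Proposition \ref{prop:test}(b),
\[
\bA_\theta f_1(x_1)-\bA_\theta(-f_2)(x_2)=\widehat\bA_\theta(f_1\oplus f_2)(x)\leq\widehat\bA_\theta\big(\alpha\Phi(\cdot-x+y)\big)(x)\leq\frac{e\gamma}4.
\]
Proposition \ref{prop:test}(b) also says that a translate of $f_1\oplus f_2$ touches $\alpha\Phi$ from below at $y$, up to a constant. Hence $\Phi$ is differentiable at $y$, and $\nabla f_j(x_j)=\alpha\nabla_j\Phi(y)$. These gradients are bounded in $k$, since $\Phi$ is Lipschitz near $\bar x$. Equicontinuity lets us replace $x_j$ by $y_j$ in the first argument of $\cB_\theta$, and \eqref{eq:monotone} gives
\[
\cB_\theta\big(x_1,\nabla f_1(x_1)\big)-\cB_\theta\big(x_2,-\nabla f_2(x_2)\big)\leq\frac{e\gamma}4+o(1)\qquad\text{as }k\to\infty.
\]
Lastly, $-\cI(x_1,\theta)\leq-\cI(x_2,\theta)+e\gamma/4$. Adding these bounds and taking the supremum over $\theta$, we find
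\[
\bH f_1(x_1)\leq\bH(-f_2)(x_2)+\tfrac34e\gamma+o(1),
\]
which contradicts \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Let $x_0$ maximize $u-v$ over the non-empty compact set $K$. For $\tau\in(0,1]$ and $e\in(0,1)$, write
\[
L_\tau=(1-\tau)V_1+\tau V_2,\qquad R_\tau=u+v-2L_\tau,\qquad F_\tau=u-v+eR_\tau.
\]
Then $F_\tau$ is the function $F$ of Proposition \ref{prop:boundary} for $L=L_\tau$. By convexity, $\bH L_\tau\leq(1-\tau)c_1+\tau c_2$.

\begin{proof}[Proof of (i)]
Fix $\tau\in(0,1)$ with $(1-\tau)c_1+\tau c_2<0$. For each $e$, Proposition \ref{prop:boundary} gives $z\in\partial E$ with $F_\tau(z)\geq F_\tau(x_0)$. Since $F_\tau=(1-e)(u-v)+2e(u-L_\tau)$, this implies
\[
\ssup{u-v}_K\leq(u-v)(z)+\frac{2e}{1-e}\big(\ssup{u-L_\tau}-(u-L_\tau)(x_0)\big).
\]
The last term tends to $0$ as $e\downarrow0$. So the strict comparison principle holds with $C=1$ and $\widetilde K=\{z\}$, for $e$ small enough.
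\end{proof}

\begin{proof}[Proof of (ii)]
Let $\tau=\eps_2/e$, so that $\eps\bfV=eL_\tau$. By \eqref{eq:range}, Proposition \ref{prop:boundary} applies to $L_\tau$. The left-hand side of the inequality in \eqref{eq:Ktilde} is $-F_\tau(z)/(1-e^2)$. The right-hand side is finite and at least
\[
\frac{(\eps\bfV-eu)(x_0)}{1-e}+\frac{(\eps\bfV-ev)(x_0)}{1+e}-(u-v)(x_0)=-\frac{F_\tau(x_0)}{1-e^2}.
\]
Thus $\widetilde K$ is compact and contains every $z\in\partial E$ with $F_\tau(z)\geq F_\tau(x_0)$. If $x_0\in\partial E$, we are done with $C^K=0$, so let $x_0\in\Eo$.

The proposition provides such a point $z$, and it satisfies
\begin{equation}\label{eq:last}
\ssup{u-v}_K\leq(u-v)(z)+e\big(\ssup{R_\tau}-R_\tau(x_0)\big).
\end{equation}
For any $\tau_0\in(0,1)$, the constant
\[
C^K=\sup_{\tau_0\leq t\leq1}\big(\ssup{R_t}-R_t(x_0)\big)
\]
is finite, because $R_t$ is affine in $t$ and $R_{\tau_0}$, $R_1$ are bounded from above. This proves \eqref{eq:final} when $\tau\geq\tau_0$. It remains to choose $\tau_0$, independently of $\eps$, so that $C^K$ also serves for $\tau<\tau_0$.

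Take a smooth $\chi\geq0$ with compact support in $\Eo$ and $\chi(x_0)>0$. At an interior point $x$ with $\chi(x)=0$, we have $\nabla\chi(x)=0$. We also have $\bA_\theta\chi(x)\geq0$, by Definition \ref{def:coupling}(a) and (b) applied to $0$ and $\chi\oplus\chi$ at $(x,x)$. Hence $\bH(V_1-\chi)(x)\leq c_1$ at such points. Applying Lemma \ref{lem:open} on the support of $\chi$, we can multiply $\chi$ by a small positive constant so that $\ssup{\bH(V_1-\chi)}_{\Eo}<0$.

Now fix $\tau_0$ so small that $L=(1-\tau_0)(V_1-\chi)+\tau_0V_2$ satisfies $\ssup{\bH L}_{\Eo}<0$ and
\begin{equation}\label{eq:tau0}
\tau_0\big(\ssup{V_1-V_2}-(V_1-V_2)(x_0)\big)\leq(1-\tau_0)\chi(x_0).
\end{equation}
Proposition \ref{prop:boundary}, applied to this $L$, gives $z\in\partial E$ with
\[
F_{\tau_0}(z)\geq F_{\tau_0}(x_0)+2e(1-\tau_0)\chi(x_0).
\]
In particular, \eqref{eq:last} holds for this $z$ with $\tau_0$ in place of $\tau$. For $\tau<\tau_0$, the identity
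\[
F_\tau=F_{\tau_0}-2e(\tau_0-\tau)(V_1-V_2)
\]
and \eqref{eq:tau0} show that $F_\tau(z)\geq F_\tau(x_0)$. So $z\in\widetilde K$, and \eqref{eq:final} follows.
\end{proof}

\end{document}
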